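# GENERALIZED POLYMATROIDS AND CUT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a family of sets narrow if its members cut out at most four of the six pairs of any four elements. We prove that a crossing family is narrow exactly when every integral generalized polymatroid defined on it is described, within any box, by a minimum cut function of a digraph less a constant. A second equivalent condition is that all these polytopes, when non-empty, are linearly representable. As applications we show that Edmonds–Giles polyhedra on narrow intersecting families, with finite bounds on the arcs, are projections of circulation polyhedra, and that every submodular function of three linearly ordered variables is represented by minimum cuts.

## 1. INTRODUCTION

Let $V$ be a set of $n\ge2$ elements, $\mathcal C$ a crossing family on $V$, $b$ a crossing submodular function on $\mathcal C$ and $t$ a number. Put

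$$B(b,t)=\{x\in\mathbf R^V:\ x(V)=t,\ x(X)\le b(X)\text{ for }X\in\mathcal C\}.$$

Frank [6] showed that, for integral data, these polyhedra are the generalized polymatroids with one dependent coordinate added.

Such a description has two ingredients: the sets that are constrained, and the bounds put on them. The familiar bounds come from cuts in digraphs. We ask which families admit no other examples, *whatever the bounds are*.

Some cases are known. On a cross-free family the system reduces to a network matrix, by the tree representation of Edmonds and Giles [4]. Matroids defined by bounds on cyclic intervals are positroids [1], and these come from planar networks [10]. A submodular function of two linearly ordered variables is represented by minimum cuts [13]. The following two theorems are the closest to our subject.

**Theorem** ([3], [16]). *Every submodular function of three Boolean variables is represented, up to a constant, by minimum cuts in a digraph with auxiliary nodes. For four variables this is false.*

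**Theorem** ([15], [5], [2]). *Every three-dimensional permutation array describes the intersection dimensions of three complete flags. For four flags this is false.*

We show that one condition on four elements decides the question.

**Definition.** A family $\mathcal F$ *cuts out* a subset $A$ of a set $T$ if $A=X\cap T$ for some $X\in\mathcal F$. The family is *narrow* if it cuts out at most four two-element subsets of every four-element set.

Cross-free families and cyclic intervals are narrow. So are the subtrees of a tree with three leaves and the ideals of a poset of width at most three.

Theorem 1 represents every crossing submodular function on a narrow family, up to a constant, by the cuts of a digraph with $O(n^3)$ nodes. Theorem 2 gives the characterization stated in the abstract. Theorem 3 shows that the narrow intersecting families containing the singletons are precisely those on which every integral submodular system is an ordinary flow problem. Corollary 2 extends the positive half of the first theorem above to variables with any finite number of ordered values. We know of no earlier proof of this extension.

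When the Möbius coefficients introduced below are non-negative, our network does the job of the selection network of Rhys [11]. The difficulty lies in the negative coefficients, and our treatment of them was suggested by the slice-by-slice construction of three flags (see [5], [2]). The obstruction is the classical Vámos configuration. A version of it, with five of six pairs of lines meeting, is the counterexample for four flags in [2].

## 2. PRELIMINARIES

Two sets *meet* if they are not disjoint. They are *intersecting* if they meet and neither contains the other, and *crossing* if, moreover, their union is not $V$. A set is *non-trivial* if it differs from $\emptyset$ and $V$.

An *intersecting family* consists of non-empty sets and contains the union and the intersection of each intersecting pair of its members. A *crossing family* consists of non-trivial sets and does the same for crossing pairs. A function on such a family is *intersecting* or *crossing submodular* if the submodular inequality holds for those pairs. For a function $h$ given on all non-trivial sets, $B(h,t)$ refers to the family of all of them.

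The generalized polymatroid of [6] on a set $S$, with upper bounds $b$ on $\mathcal B$ and lower bounds $p$ on $\mathcal P$, fits this notation as follows. Take $V=S+s$ and $t=0$. Let $\mathcal C$ consist of $\mathcal B$ and the sets $V-P$ $(P\in\mathcal P)$, and put $b(V-P)=-p(P)$.

A *box* is a set $\{x: f\le x\le g\}$ with finite integral $f\le g$. A singleton crosses no set and can enter a crossing submodular inequality only as the intersection. Its complement can enter only as the union. We may therefore join these sets to $\mathcal C$ with arbitrary values, or lower their values if they are already members. In particular, the intersection of $B(b,t)$ with a box has the same form on the enlarged family (compare [6, Proposition 1]).

Narrowness is unaffected by these additions, and by complementing all members. By Sauer's lemma [12], a narrow family has $O(n^3)$ members.

A *network* is a digraph with non-negative capacities whose node set contains $V$. Capacity $\infty$ stands for a sufficiently large integer. The *cut function* is

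$$\kappa(X)=\min\{\text{capacity of the arcs leaving }U:\ U\cap V=X\}.$$

If a sink $\tau\notin V$ is specified, $\rho(X)$ denotes the maximum value of a flow from $X$ to $\tau$.

A *rank function* over a field has the form $r(X)=\dim\sum_{v\in X}W_v$, where the $W_v$ are subspaces of a finite-dimensional vector space. A polytope is *linear* over the field if it is an integral translate of some $B(r,r(V))$.

We use the following known facts. For (F1)–(F3) see [14].

**(F1)** If $h$ is submodular on all pairs and $h(\emptyset)=0$, then $h(X)$ is the maximum of $x(X)$ over $B(h,h(V))$. Adding two such functions adds their polytopes. Over a fixed field, sums and negatives of linear polytopes are linear, by direct sums and matroid duality.

**(F2)** $B(\kappa,0)$ consists of the net outflow vectors on $V$ of the feasible flows that are conserved outside $V$.

**(F3)** Let $b$ be intersecting submodular on an intersecting family containing the singletons. Let $\hat b(X)$ be the minimum of $\sum b(Y_j)$ over the partitions of $X$ into members. Then $\hat b$ is submodular on all pairs, and the systems $x(Y)\le b(Y)$ and $x(X)\le\hat b(X)$ have the same solutions.

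**(F4)** (Mason [9].) For integral capacities, $\rho$ is a real rank function.

**(F5)** (Lovász [8].) Let $r$ be the rank function of non-zero real subspaces, and let $b=r-1$ on the non-empty sets. Then $\hat b$ is a real rank function.

**(F6)** (Ingleton [7].) Over any field, a rank function satisfies, for any elements $1,2,3,4$,

$$r(1)+r(2)+r(34)+r(123)+r(124)\le r(12)+r(13)+r(14)+r(23)+r(24).$$

Modular functions satisfy this with equality.

## 3. NARROW FAMILIES

In this section $\mathcal F$ is a narrow family, intersecting or crossing, which contains all singletons. In either case:

$(*)$ If two members meet and lie in a common member, then their intersection and union are members.

Let $Y$ be a member with $|Y|\ge2$. The members maximal among those properly contained in $Y$ are its *children*. They cover $Y$, so there are at least two. The sets $Y-X$, where $X$ is a child, are the *caps* of $Y$.

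**Proposition 1.** *Either the children of $Y$ partition $Y$, or any two children meet. In the second case the caps are pairwise disjoint and there are at most three of them.*

**Proof.** By $(*)$, two children that meet have union $Y$. Suppose that $X_1$ meets $X_2$. A further child is not contained in $X_2$, so it meets $Y-X_2\subseteq X_1$. Thus a child that meets one other child meets all of them. It follows that any two children meet, and so the caps are pairwise disjoint.

If there were four caps, choose an element from each. The six pairwise intersections of the corresponding children would be members cutting out all six pairs. ∎

A member with three pairwise disjoint caps is called a *corner*. In a partition into three or more children any two caps meet. Hence a member with at least three caps, two of which are disjoint, is a corner.

**Proposition 2.** *Let $Y$ be a corner with caps $D_1,D_2,D_3$, and put $X_i=Y-D_i$.*

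(i) *$D_1$ and $D_2$ are caps of $X_3$. If $X_3$ has a further cap, then $X_3$ is a corner.*

(ii) *No other corner has $X_3$ as a child and $D_1,D_2$ as its other two caps.*

(iii) *If $X_1$ and $X_2$ are corners, then so is $X_1\cap X_2$.*

**Proof.** (i) The set $X_3-D_1=X_1\cap X_3$ is a member. Let $Z\subseteq X_3$ be a larger member. Then $Z$ meets $X_1$ without lying in it, so $Z\cup X_1=Y$. This gives $D_1\subseteq Z$ and $Z=X_3$. Thus $D_1$ is a cap of $X_3$, and likewise $D_2$. These two caps are disjoint, which proves the second assertion.

(ii) Suppose that $Y'$ is another such corner. Since $X_3$ is a child of both, neither of $Y,Y'$ contains the other. Choose $y\in Y-Y'$, $y'\in Y'-Y$, $d_1\in D_1$ and $d_2\in D_2$. The five members

$$X_3,\quad Y-D_1,\quad Y-D_2,\quad Y'-D_1,\quad Y'-D_2$$

cut out five different pairs of $\{d_1,d_2,y,y'\}$, a contradiction.

(iii) By (i), the caps of $X_1$ are $D_2,D_3$ and a third set $E_1$. Those of $X_2$ are $D_1,D_3$ and a third set $E_2$. Applying (i) to $X_1$ and to $X_2$, we find that $D_3,E_1,E_2$ are caps of $X_1\cap X_2$.

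Suppose that $E_1=E_2=E$. The members $X_1-E$ and $X_2-E$ both contain $D_3$, so their union $Y-E$ is a member. It is a proper subset of $Y$ and contains all three caps, so it lies in no child. This is impossible. Hence $X_1\cap X_2$ has three distinct caps, and $D_3\cap E_1=\emptyset$. ∎

We next colour the elements of each member. An element may receive different colours in different members.

**Proposition 3.** *The members can be coloured with the colours $1,2,3$ so that, for every corner $Y$,*

(a) *each cap of $Y$ has a single colour, and the three colours are different;*

(b) *the colouring of each child of $Y$ is the restriction of the colouring of $Y$.*

**Proof.** First we colour the corners in order of increasing size, requiring (b) only for children that are corners. Use the notation of Proposition 2.

If no child of $Y$ is a corner, take any colouring satisfying (a). If only $X_1$ is a corner, its caps $D_2,D_3$ have different colours. Extend its colouring by giving $D_1$ the remaining colour.

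Suppose that at least two children are corners, say $X_1$ and $X_2$. Any two children that are corners intersect in a corner which is a child of both. Their colourings therefore agree on the intersection, and together they colour $Y$. Each of the triples

$$(E_1,D_2,D_3),\qquad(D_1,E_2,D_3),\qquad(E_1,E_2,D_3)$$

consists of the caps of a smaller corner, so it shows three different colours. Consequently $D_1$ has the colour of $E_1$ and $D_2$ has the colour of $E_2$. This gives (a).

Now let $Z$ be a child of a corner, but not a corner itself. By Proposition 2(i), $Z$ has just two caps. By Proposition 2(ii), it is a child of only one corner, and we colour it by restriction. The remaining members are coloured arbitrarily. ∎

Write $Y^m$ for the set of elements of colour $m$ in $Y$. Call $Y$ an *$m$-successor* of $Z$ if $Y$ is a corner and $Y-Z$ is its cap of colour $m$.

A member is the $m$-successor of at most one member. It also has at most one $m$-successor. Indeed, the other two caps of an $m$-successor of $Z$ are determined by $Z$ and $m$: they are the only caps of $Z$, or else $Z$ is a corner and they are its caps of colours other than $m$. So Proposition 2(ii) applies.

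Thus, for each $m$, the successor relation partitions $\mathcal F$ into chains. We call them *$m$-lines*, allowing lines with one member. Along an $m$-line the class $Y^m$ grows and the other two classes stay fixed.

Let $\nu$ be a function on $\mathcal F$ satisfying the supermodular inequality for the pairs in $(*)$. Assume also:

$(**)$ $\nu$ is non-negative on singletons, and $\nu(Y)\ge\sum\nu(X_i)$ whenever the children $X_i$ of $Y$ partition $Y$.

Define the Möbius coefficients $\mu$ by

$$\nu(Y)=\sum(\mu(Z):Z\in\mathcal F,\ Z\subseteq Y).$$

For a subfamily $\mathcal A$ write $\mu(\mathcal A)$ for the sum of $\mu$ over $\mathcal A$. Let $\delta_m(Y)$ be the sum of $\mu$ along the $m$-line of $Y$, from its first member up to and including $Y$.

**Proposition 4.** *$\delta_m(Y)\ge0$ for every member $Y$ and every colour $m$.*

**Proof.** If $Y$ is not a corner, it is first on all its lines and $\delta_m(Y)=\mu(Y)$. When $Y$ is a singleton or is partitioned by its children, $\mu(Y)\ge0$ by $(**)$. Otherwise $Y$ has exactly two children $X_1,X_2$, they meet, and

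$$\mu(Y)=\nu(Y)-\nu(X_1)-\nu(X_2)+\nu(X_1\cap X_2)\ge0.$$

Let $Y$ be a corner, with cap $D_i$ of colour $i$, and let, say, $m=3$. We claim that the members of the 3-line up to $Y$ are exactly the members contained in $Y$ that meet both $D_1$ and $D_2$. Any such member other than $Y$ lies in $X_3$. If $X_3$ is not a corner, its only caps are $D_1,D_2$, and no proper submember of $X_3$ meets both. If $X_3$ is a corner, the claim follows by induction.

Inclusion–exclusion now gives

$$\delta_3(Y)=\nu(Y)-\nu(X_1)-\nu(X_2)+\nu(X_1\cap X_2)\ge0.\qquad∎$$

The numbers $\delta_m$ will serve as capacities.

**Proposition 5.** *There is a network with $O(n^3)$ nodes, with a sink $\tau$ and with no arc entering $V$, such that*

$$\rho(X)=\sum(\mu(Y):Y\in\mathcal F,\ Y\cap X\ne\emptyset)\qquad(X\subseteq V).$$

*If $\nu$ is integral, so are the capacities.*

**Proof.** Besides $V$ and $\tau$, take a node for each member and a node for each line of each colour. The latter is called the *end* of the line. Let $s_m(Y)$ be the $m$-successor of $Y$, or the end of its $m$-line if it has no successor. The arcs are:

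1. $Y\to s_1(Y)$, of capacity $\delta_1(Y)$;
2. $s_2(Y)\to Y$, of capacity $\delta_2(Y)$;
3. $Y\to s_3(Y)$, of capacity $\delta_3(Y)$;
4. for each 2-line, arcs of capacity $\infty$ from the elements of its fixed class $Y^3$ to its end;
5. for each 3-line $\ell$, arcs of capacity $\infty$ from the elements of its fixed classes $Y^1,Y^2$ to its end, and an arc of capacity $\mu(\ell)$ from its end to $\tau$.

Fix $X$. Call $Y$ *$m$-active* if $Y^m$ meets $X$. This property is constant along lines of the other two colours. Along an $m$-line it is kept once it is acquired.

Let $\mathcal A$ consist of the members that are 1-active or 2-active, and $\mathcal R$ of the remaining 3-active members. We have to prove that $\rho(X)=\mu(\mathcal A)+\mu(\mathcal R)$.

The family $\mathcal A$ is a union of 3-lines. Call the arcs from their ends to $\tau$ *direct*. Their total capacity is $\mu(\mathcal A)$.

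The family $\mathcal R$ meets each 2-line in an initial segment. If this segment is non-empty and $Y$ is its last member, call the arc $s_2(Y)\to Y$ a *gate*. The gates have total capacity $\mu(\mathcal R)$. The head of a gate is not 2-active, while its tail is a 2-active member or the end of a 2-line.

*The upper bound.* Let $U$ consist of $X$, the 3-active members of $\mathcal A$, the ends of all 1-lines, the ends of the 2-lines whose members are 3-active, and the ends of the 3-lines in $\mathcal A$.

No arc of capacity $\infty$ and no arc of type 1 or 3 leaves $U$. An arc of type 2 leaving $U$ has its head in $\mathcal R$ and its tail outside $\mathcal R$, so it is a gate. The arcs from $U$ to $\tau$ are direct. Hence $\rho(X)\le\mu(\mathcal A)+\mu(\mathcal R)$.

*The lower bound.* Along any line, $\delta_m$ increases by $\mu(Y)$ at the member $Y$. Therefore saturating all arcs of types 1 and 2 gives a flow $\varphi$ which is conserved at every member. It runs from the ends of 2-lines to the ends of 1-lines. Along its arcs between members, $Y^3$ is fixed and either $Y^1$ grows or $Y^2$ shrinks.

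Similarly, saturating all arcs of types 2 and 3 gives a flow $\psi$ from the ends of 2-lines to the ends of 3-lines. Along its arcs between members, $Y^1$ is fixed and either $Y^3$ grows or $Y^2$ shrinks.

Both flows are acyclic. Decompose each into weighted paths. Since $Y^2$ never grows, a path contains at most one gate.

From each $\varphi$-path through a gate keep the part before the gate. All members on this part are 2-active. It starts at the end of a 2-line whose members are 3-active, and this node can be supplied from $X$ by an arc of type 4.

From each $\psi$-path through a gate keep the part after the gate. All members on this part lie in $\mathcal R$. It finishes at the end of a 3-line $\ell$ outside $\mathcal A$. At most $\mu(\ell)$ units arrive there, so they can be passed on to $\tau$.

The two collections of parts use disjoint sets of arcs, and at every gate each collection has total weight equal to the capacity of the gate. Joining them through the gates gives a feasible flow of value $\mu(\mathcal R)$ which uses no direct arc. Finally, all direct arcs can be saturated from $X$ by arcs of type 5. This adds $\mu(\mathcal A)$. ∎

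## 4. CUT REPRESENTATIONS

**Theorem 1.** *Let $\mathcal C$ be a narrow crossing family containing the complements of the singletons. Let $b$ be a real crossing submodular function on $\mathcal C$, and $t$ a real number. There are a network with $O(n^3)$ nodes and a number $\lambda$ such that*

$$b(X)=\kappa(X)-\lambda\quad(X\in\mathcal C),\qquad B(b,t)=B(\kappa-\lambda,t).$$

*If $b$ and $t$ are integral, so are the capacities and $\lambda$.*

**Proof.** Put $\beta=\max|b|$ and choose an integer $L\ge\max(3\beta,|t|)$. On the family $\mathcal F=\{V-X:X\in\mathcal C\}$ define

$$\nu(Y)=L(2|Y|-1)-b(V-Y).$$

This function is supermodular on crossing pairs and non-negative on singletons. If $Y$ is partitioned by $k\ge2$ children $X_i$, then

$$\nu(Y)-\sum\nu(X_i)\ge L(k-1)-(k+1)\beta\ge0.$$

So $(**)$ holds and Proposition 5 applies.

To its network add arcs $\tau\to v$ of capacity $\infty$ for all $v\in V$. Add also a node $\sigma$, with arcs $v\to\sigma$ of capacity $\infty$ and arcs $\sigma\to v$ of capacity $2L$. For non-trivial $X$, a minimum cut contains $\sigma$ and avoids $\tau$. Hence

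$$\kappa(X)=\rho(X)+2L|V-X|.$$

The maximal members $Y_1,\dots,Y_c$ of $\mathcal F$ inside $V-X$ partition this set, because $\mathcal F$ is crossing and contains the singletons. Thus $\rho(X)=\mu(\mathcal F)-\sum\nu(Y_j)$. With $\lambda=\mu(\mathcal F)+L$ we obtain

$$\kappa(X)-\lambda=\sum_j b(V-Y_j)+L(c-1).$$

For $X\in\mathcal C$ we have $c=1$, and the right-hand side is $b(X)$. For any non-trivial $X$ and any $x\in B(b,t)$,

$$x(X)=\sum_jx(V-Y_j)-(c-1)t\le\kappa(X)-\lambda.$$

So the additional inequalities are redundant. ∎

For the converse we need to know that subtracting the constant does not destroy linearity.

**Proposition 6.** *For integral capacities and integers $\lambda,t$, the polytope $B(\kappa-\lambda,t)$ is empty or linear over $\mathbf R$.*

**Proof.** Let $M\ge\max\kappa$ be an integer. Join every $v\in V$ to a new sink by an arc of capacity $M$. Join a new source $v'$ to $v$ by an arc of capacity $2M$. By the max-flow min-cut theorem, the maximum flow from $\{v':v\in X\}$ is $\kappa(X)+M|X|$. So $B(\kappa,0)$ is linear by (F4).

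For a polytope $B$ put

$$B'=\{x:x+e_v\in B\text{ for all }v\},\qquad B''=\{x:x-e_v\in B\text{ for all }v\},$$

where the $e_v$ are the unit vectors. Directly from the definitions,

$$B(h,t)'=B(h-1,t-1),\qquad B(h,t)''=B(h,t+1).$$

Suppose that $B=B(r,r(V))$ for a real rank function $r$, and that $B'\ne\emptyset$. Then no coordinate is constant on $B$, so no representing subspace is zero. Let $b=r-1$ on the non-empty sets. By (F3), $B'$ is given by $x(V)=r(V)-1$ and $x(X)\le\hat b(X)$ for all $X$. Its non-emptiness forces $\hat b(V)=r(V)-1$, so $B'$ is linear by (F5). Since $B''=-((-B)')$, both operations preserve the property of being empty or linear.

The unit simplex $B(1,1)$ and its negative $B(0,-1)$ are linear. Adding $p$ and $q$ copies of them to $B(\kappa,0)$ shows that $B(\kappa+p,p-q)$ is linear. Choose $p$ and $q$ large. Apply the first operation $p+\lambda$ times, and then the second $t+\lambda+q$ times. The result is $B(\kappa-\lambda,t)$. ∎

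We can now answer the question of the introduction. By a *polytope defined on $\mathcal C$* we mean the intersection of a box with $B(b,t)$, where $b$ is an integral crossing submodular function on $\mathcal C$ and $t$ is an integer.

**Theorem 2.** *For a crossing family $\mathcal C$ the following are equivalent.*

(a) *$\mathcal C$ is narrow.*

(b) *Every polytope defined on $\mathcal C$ has the form $B(\kappa-\lambda,t)$, for a network with integral capacities and integers $\lambda,t$.*

(c) *Every non-empty polytope defined on $\mathcal C$ is linear over $\mathbf R$.*

(d) *Every non-empty polytope defined on $\mathcal C$ is linear over some field.*

**Proof.** Absorb the box into the system as in Section 2. Then (a) implies (b) by Theorem 1. By Proposition 6, (b) implies (c), and (c) clearly implies (d).

Suppose that $\mathcal C$ cuts out all pairs of $T=\{1,2,3,4\}$, with the possible exception of $34$. Put $h(\emptyset)=h(T)=0$ and $h(34)=2$, and let $h=1$ on the other subsets of $T$.

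The function $h$ is submodular. Indeed, if neither of two sets contains the other, their values sum to at least 2. The values of their intersection and union sum to at most 2, because if one of these is $34$ then the other is $\emptyset$ or $T$.

Take $b(X)=h(X\cap T)$ and $t=0$. Let the box be given by $|x_v|\le1$ on $T$ and $x_v=0$ elsewhere. The box and the equation $x(V)=0$ imply the bounds $x(A)\le h(A)$ for all $A\subseteq T$ except the five pairs other than $34$. Those five bounds are supplied by $\mathcal C$.

The resulting polytope is therefore $B(h,0)$ in the coordinates of $T$. If it were linear, then by (F1) the function $h$ would differ from a rank function by a modular function. But (F6) for $h$ reads $6\le5$. Thus (d) implies (a). ∎

For intersecting families the constant can be avoided. Consider a digraph whose nodes include $V$ and a root $o$, with an unbounded arc $ov$ for each $v\in V$. Let the other arcs have integral or infinite lower and upper bounds. The set of vectors $(z(ov))_{v\in V}$, where $z$ is a feasible circulation, is called a *flow polyhedron*.

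**Theorem 3.** *Let $\mathcal F$ be an intersecting family containing the singletons. Then $\mathcal F$ is narrow if and only if*

$$P(b)=\{x:x(Y)\le b(Y)\text{ for }Y\in\mathcal F\}$$

*is a flow polyhedron for every integral intersecting submodular $b$. In that case $O(n^3)$ nodes suffice.*

**Proof.** Let $\mathcal F$ be narrow. Choose an integer $L\ge\max_v b(\{v\})$ and put $\nu(Y)=L|Y|-\hat b(Y)$. By (F3), $\nu$ is supermodular and satisfies $(**)$. Take the network of Proposition 5.

Let $y\ge0$. By the max-flow min-cut theorem, the network carries a flow of value $\mu(\mathcal F)$, with at most $y_v$ units starting at each $v$, if and only if

$$y(X)\ge\mu(\mathcal F)-\rho(V-X)=\sum(\mu(Y):Y\subseteq X)\qquad(X\subseteq V).$$

The maximal members inside $X$ partition $X$. So this condition is equivalent to $y(Y)\ge\nu(Y)$ for all members $Y$, which itself forces $y\ge0$. For $y_v=L-x_v$ it says that $x\in P(b)$.

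Now reverse all arcs of the network. Add the unbounded arcs $ov$, arcs $vo$ with bounds $-\infty$ and $L$, and an arc $o\tau$ with both bounds equal to $\mu(\mathcal F)$. The flow polyhedron of this digraph is $P(b)$.

Conversely, suppose that $\mathcal F$ is not narrow. Take $b$ and the box from the proof of Theorem 2. The section $Q$ of $P(b)$ by this box and by $x(V)=0$ is the same non-linear polytope, and it contains $0$.

Suppose that $P(b)$ is a flow polyhedron. Subdivide each arc $ov$ by a node $v'$ and impose the bounds of the box on $v'v$. There is an integral feasible circulation vanishing on all arcs $ov'$. Delete these arcs and form the residual network of this circulation, with terminals $v'$. Its net outflow vectors are exactly the points of $Q$. As $Q$ is bounded, infinite capacities may be replaced by large integers. By (F2), $Q=B(\kappa,0)$, contrary to Proposition 6. ∎

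**Corollary 1.** *Let $G=(V,E)$ be a digraph with finite integral bounds on its arcs. Let $b$ be an integral intersecting submodular function on a narrow intersecting family. Then the associated Edmonds–Giles polyhedron is the projection onto $\mathbf R^E$ of a circulation polyhedron with integral or infinite bounds and $O(n^3)$ nodes.*

**Proof.** The Edmonds–Giles polyhedron consists of the vectors within the bounds whose net inflow vector on $V$ lies in $P(b)$. The net inflows are bounded, so we may add any missing singletons with redundant values.

In the digraph of Theorem 3 replace the arcs $ov$ by the arcs of $G$. The net inflow from $G$ at $v$ takes the place of $z(ov)$. These inflows sum to zero, so conservation at $o$ is unaffected. ∎

Our last application concerns functions on a product of chains. Such a function is submodular if it satisfies the submodular inequality for the coordinatewise minimum and maximum.

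**Corollary 2.** *Let $\phi$ be a real submodular function on $\{0,\dots,N\}^3$. There is a network with $O(N^3)$ nodes, with terminals $s,s'$ and $a_i,b_i,c_i$ $(1\le i\le N)$, and there is a constant $\lambda$ such that*

$$\phi(i,j,k)=\kappa(\{s,a_1,\dots,a_i,b_1,\dots,b_j,c_1,\dots,c_k\})-\lambda.$$

*Consequently, any sum of submodular terms, each depending on at most three variables with values in $\{0,\dots,N\}$, can be minimized by one minimum cut computation in a network with $O(N^3)$ nodes per term.*

**Proof.** The displayed sets form a crossing family, on which $\phi$ is crossing submodular. From a four-element set containing $s$ or $s'$ it cuts out at most three pairs. Any other four-element set has two elements in the same chain, and the two pairs containing the later one but not the earlier one are not cut out. So the family is narrow. Add the missing complements of singletons with arbitrary values, and apply Theorem 1.

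For a sum, take one chain of terminals for each variable. Glue the networks of the terms along these chains and along $s,s'$. Add an arc of capacity $\infty$ from each element of a chain to the preceding one. A minimum $s$–$s'$ cut then selects an initial segment of every chain, and its capacity is the minimum of the sum plus a constant. ∎

**Remark.** By [16], Corollary 2 cannot be extended to four variables, even for $N=1$.

We have not decided whether the constant can also be avoided for narrow crossing families, that is, whether every non-empty polytope defined on such a family is a translate of some $B(\kappa,0)$. For matroids defined on cyclic intervals this follows from [1] and [10]. A positive answer would extend Corollary 1 to all narrow crossing families.
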